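\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,bm}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sA}{\mathscr{A}}
\newcommand{\sB}{\mathscr{B}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\sK}{\mathscr{K}}
\newcommand{\sN}{\mathscr{N}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\tr}{^{\mathrm{T}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\begin{document}

\title{Global solutions of semilinear single-track vehicle models\\ and their growth under saturating tyre friction}
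\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Single-track vehicle models with distributed Dahl, LuGre, or \emph{Friction with Bristle Dynamics} (FrBD) tyres are semilinear ODE-PDE systems. Romano, Aamo, \AA slund, and Frisk proved their global well-posedness for smooth coefficients and inputs, under hypotheses that exclude the damped LuGre model with a bounded friction coefficient. This paper shows that every model in their family has global mild solutions, for all parameters, all continuous friction laws, and all locally bounded steering inputs. Solutions are unique if the friction laws are locally Lipschitz, whereas uniqueness can fail for every H\"older exponent below one. The exponential a priori estimate is then sharpened. Assume bounded steering, no viscous damping, $C^2$ pressure distributions, and friction coefficients that approach a limit at the rate $O(v^{-2})$ at large sliding speeds. Three explicit constants then decide whether all solutions are ultimately bounded, apart from one borderline case that cannot occur for the Dahl model or for the FrBD model with total-derivative damping. When the yaw moment in full sliding is not restoring, there are solutions whose lateral velocity grows like $t^2$, $t\sqrt{\log t}$, or $t$, according to the signs of these constants.
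\end{abstract}

\section*{Keywords}
Single-track model; distributed friction; LuGre model; semilinear systems; global well-posedness; ultimate boundedness

\section{Introduction}
Distributed friction models describe the deformation of a tyre by a transport equation on the contact patch. They include the Dahl and LuGre models \cite{LuGre,Tsiotras}, their extension to a flexible carcass \cite{Carcass}, and the FrBD model \cite{FrBD}. Romano, Aamo, \AA slund, and Frisk \cite{RAAF} coupled these \emph{partial differential equations} (PDEs) to the \emph{ordinary differential equations} (ODEs) for the lateral motion of a vehicle. The coupling is in general quadratic, since the sliding speed multiplies the bristle deflection, and so blow-up in finite time has to be ruled out.

Theorem 3.3 of \cite{RAAF} does so for $C^1$ coefficients and bounded $C^1$ inputs. It requires either that the source matrix be bounded, or that the quadratic term be absent from the ODE and dissipative in the PDE. Both alternatives fail for the LuGre model with micro-damping and a bounded friction coefficient, although this is the model specified in Table 2 of \cite{RAAF}. The smoothness assumption excludes the unregularised absolute value. Moreover, the proof only bounds the solution by a growing exponential.

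Subsequent work has relied on the same criterion. The papers \cite{Passivity,Singular}, whose stability results for the semilinear models are local, refer to it for open-loop global existence. The observer design of \cite{Observer} assumes that the solution is global and bounded, and Remark 1 there notes that the known conditions for global existence do not cover the LuGre model. For \emph{static} tyre characteristics, it is classical that the behaviour at large slip depends on which axle saturates first, and that saturation at the rear leads to spin \cite{Pacejka,Ono,DellaRossa}. No corresponding boundedness criterion appears to be available for the ODE-PDE models.

This paper makes two contributions. First, the structural hypotheses are removed for the whole family of \cite{RAAF}. Global solutions exist for continuous friction laws and locally bounded measurable inputs, and they are unique for locally Lipschitz laws (Theorem~\ref{thm:vehicle}). Lipschitz continuity cannot be replaced by H\"older continuity (Proposition~\ref{prop:nonunique}). Second, for bounded steering and saturating friction in the sense of Hypothesis (S) below, the models whose solutions are all ultimately bounded are identified, and the growth of spinning solutions is computed (Theorem~\ref{thm:class}). One borderline case, which requires micro-damping, is left open. The criterion covers statically loaded vehicles with the same friction at both axles, for which the comparison of limiting forces can be inconclusive.

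Section~\ref{sect:model} recalls the models. Well-posedness is treated in Sect.~\ref{sect:well}, and boundedness and growth in Sect.~\ref{sect:growth}. Section~\ref{sect:concl} lists the remaining questions. The longer proofs are given in Appendix~\ref{app}.

\subsection*{Notation}
The Euclidean norm is $\norm{\cdot}_2$ and the essential supremum norm is $\norm{\cdot}_\infty$. The state space is the Hilbert space $\X\triangleq\R^2\times L^2((0,1);\R^2)$, with elements $\bm w=(\bm x,\bm z)$. Vectors are identified with constant functions of $\xi\in[0,1]$. The letters $c$ and $C$ denote positive constants that may change from line to line, and $f\sim g$ means $f/g\to1$.

\section{Semilinear single-track models}\label{sect:model}
This section restates the models of \cite[Sect.~3]{RAAF} in a form that covers both types of carcass.

\subsection{Model equations}\label{sect:eqs}
The lateral velocity $v_y$ and the yaw rate $r$ obey
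\begin{equation}\label{eq:ode}
\dot v_y=-\frac{F_1+F_2}{m}-v_xr,\qquad \dot r=\frac{l_2F_2-l_1F_1}{I_z},
\end{equation}
where the mass $m$, the inertia $I_z$, the axle distances $l_1,l_2$, and the forward speed $v_x$ are positive constants. For steering angles $\bm\delta=(\delta_1,\delta_2)$, the relative velocities at the front and rear axle are
\begin{equation}\label{eq:slip}
v_1=v_y+l_1r-v_x\delta_1,\qquad v_2=v_y-l_2r-\chi_3v_x\delta_2,\qquad\chi_3\in\{0,1\}.
\end{equation}

The axle index $i$ is dropped whenever a single axle is considered. Each axle has a load $F_z>0$, a contact length $L>0$, a transport velocity $V\triangleq v_x/L$, a micro-stiffness $\sigma_0>0$, a micro-damping $\sigma_1\ge0$, and a viscous damping $\sigma_2\geq 0$. Its friction law is $\mu\in C^0(\R;[\mu_{\min},\infty))$ with $\mu_{\min}>0$, and its normalised pressure is $p\in C^1([0,1];\R_{\ge0})$ with $\int_0^1p\dif\xi=1$. For $\varepsilon\ge0$ and $\chi_1,\chi_2\in\{0,1\}$, let $|v|_\varepsilon\triangleq\sqrt{v^2+\varepsilon}$ and
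\[
a(v)\triangleq\frac{\sigma_0|v|_\varepsilon}{\chi_1\sigma_1|v|_\varepsilon+\mu(v)},\qquad
s(v)\triangleq\frac{2\mu(v)v}{\sigma_0|v|_\varepsilon},\qquad b(v)\triangleq a(v)s(v),
\]
with $s(0)\triangleq0$. The functions $a\ge0$ and $b$ are continuous, and $|b(v)|\le2|v|$. Define also
\[
\Pi\zeta\triangleq\int_0^1p\zeta\dif\xi,\qquad \sB\zeta\triangleq p(1)\zeta(1)-\int_0^1p'\zeta\dif\xi,
\]
so that $\sB\zeta=\Pi\zeta'$ for $\zeta\in H^1$ with $\zeta(0)=0$. With $q\triangleq\Pi z$ and $\phi\triangleq1-\psi$, the bristle deflection $z(\xi,t)$ and the axle force satisfy
\begin{align}
&\partial_tz+V\partial_\xi z=-a(v)(z-\psi q)+\psi V\sB z+\phi b(v),\qquad z(0,t)=0,\label{eq:pde}\\
&F=F_z\bigl[\sigma_0q+\sigma_1\bigl(b(v)-a(v)q-\chi_2V\sB z\bigr)+2\sigma_2v\bigr].\label{eq:force}
\end{align}
A \emph{rigid carcass} has $\psi=0$. A \emph{flexible carcass} has $\psi\in(0,1)$ and $\sigma_1=\sigma_2=0$. In both cases $\sigma_1\psi=0$.

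An axle is of \emph{Dahl} type if $\sigma_1=0$. For $\sigma_1>0$, it is of \emph{LuGre} type if $\chi_1=0$, and of \emph{FrBD} type if $\chi_1=1$. The damping uses the total time derivative of $z$ if $\chi_2=0$, and the partial one if $\chi_2=1$.

\subsection{State-space representation}
With $\bm x=(v_y,r)$ and $\bm z=(z_1,z_2)$, Eqs.~\eqref{eq:ode}--\eqref{eq:force} belong to the class
\begin{equation}\label{eq:abs}
\dot{\bm w}=\sA\bm w+\sN(\bm v)\bm w+\bm h(\bm v),\qquad\bm v=\mathbf A_2\bm x+\mathbf G_2\bm\delta,
\end{equation}
where
\[
\sA\bm w\triangleq\begin{bmatrix}\mathbf A_1\bm x+\mathbf G_1\sK_1\bm z\\-\bm\Lambda\partial_\xi\bm z+\sK_4\bm z\end{bmatrix},\qquad
\sN(\bm v)\bm w\triangleq\begin{bmatrix}\mathbf G_1\bm\Sigma(\bm v)\sK_2\bm z\\\bm\Sigma(\bm v)(\bm z+\sK_3\bm z)\end{bmatrix},\qquad
\bm h\triangleq\begin{bmatrix}\mathbf G_1\bm h_1\\\bm h_2\end{bmatrix}.
\]
In the general class, $\bm\Lambda$ is diagonal and positive definite, and $\bm\Sigma,\bm h_1,\bm h_2$ are continuous. The $\R^2$-valued operators $\sK_1,\dots,\sK_4$ are integrals against continuous matrix kernels, and $\sK_1,\sK_4$ may contain an additional term linear in $\bm z(1)$.

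For the vehicle models, $\mathbf A_1$ and $\mathbf G_1$ are obtained by writing \eqref{eq:ode} as $\dot{\bm x}=\mathbf A_1\bm x+\mathbf G_1\bm F$, and $\mathbf A_2$ and $\mathbf G_2$ are read from \eqref{eq:slip}. The other objects act axle by axle:
\begin{gather*}
\Lambda=V,\qquad\Sigma=-a,\qquad h_1=F_z(\sigma_1b+2\sigma_2v),\qquad h_2=\phi b,\\
\sK_1=F_z(\sigma_0\Pi-\chi_2\sigma_1V\sB),\qquad\sK_2=F_z\sigma_1\Pi,\qquad\sK_3=-\psi\Pi,\qquad\sK_4=\psi V\sB.
\end{gather*}

The operator $\sA$, with domain $\sD(\sA)\triangleq\{\bm w\in\X\mid\bm z\in H^1,\ \bm z(0)=\bm0\}$, generates a $C_0$-semigroup $S(t)$ on $\X$ \cite[Appendix~A.1]{RAAF}. A \emph{mild solution} of \eqref{eq:abs} is a continuous $\X$-valued function satisfying
\begin{equation}\label{eq:duhamel}
\bm w(t)=S(t)\bm w_0+\int_0^tS(t-\tau)\bm g(\tau)\dif\tau
\end{equation}
with $\bm g=\sN(\bm v)\bm w+\bm h(\bm v)$. It is \emph{classical} if it is $C^1$ with values in $\X$ and continuous with values in $\sD(\sA)$.

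\section{Well-posedness}\label{sect:well}
Section~\ref{sect:crit} gives a criterion for the class \eqref{eq:abs}, and Sect.~\ref{sect:appl} shows that all the vehicle models meet it.

\subsection{A general criterion}\label{sect:crit}
Theorem 3.3 of \cite{RAAF} provides a unique global mild solution when $\bm\Sigma,\bm h_1,\bm h_2$ are $C^1$, the functions $\bm h_1,\bm h_2$ grow at most linearly, $\bm\delta\in C^1\cap L^\infty$, and one of the following holds:
\begin{enumerate}
\item[(H.1)] $\sK_2=0$, $\sK_1$ has no boundary term, and there is a positive diagonal weight\footnote{The weight is stated to be continuous in \cite{RAAF}, but the proof there differentiates it. It is understood to be $C^1$ here.} $\mathbf P(\xi)$ such that $\int_0^1\bm z\tr\mathbf P\bm\Sigma(\bm v)(\bm z+\sK_3\bm z)\dif\xi\le0$ for all $\bm v$ and $\bm z$.
\item[(H.2)] $\bm\Sigma$ is bounded.
\end{enumerate}
The energy argument of \cite{RAAF} is retained below, but it is applied after a change of the lumped variable, in the manner of the Li\'enard transformation. For $2\times2$ matrix functions $\mathbf K,\mathbf P$ of class $C^1$ on $[0,1]$, with $\mathbf P$ diagonal and positive definite, let $W$ be the inner product given by
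\begin{equation}\label{eq:W}
W(\bm w,\bm w)\triangleq\Bigl\lVert\bm x-\int_0^1\mathbf K\bm z\dif\xi\Bigr\rVert_2^2+\int_0^1\bm z\tr\mathbf P\bm z\dif\xi .
\end{equation}
Its norm is equivalent to that of $\X$. The two hypotheses are replaced by the following one.
\begin{enumerate}
\item[(H)] There are $\mathbf K$, $\mathbf P$, and $M\ge0$ such that $W(\bm w,\sN(\bm v)\bm w)\le MW(\bm w,\bm w)$ for all $\bm v\in\R^2$ and $\bm w\in\X$.
\end{enumerate}
Each of (H.1) and (H.2) implies (H) with $\mathbf K=\mathbf0$.

\begin{theorem}[Global existence, uniqueness, and regularity]\label{thm:abs}
Suppose that $\bm\Sigma,\bm h_1,\bm h_2$ are continuous, that $\bm h_1,\bm h_2$ grow at most linearly, and that \textup{(H)} holds. Let $\bm w_0\in\X$ and $\bm\delta\in L^\infty_{\mathrm{loc}}(\R_{\ge0};\R^2)$.
\begin{enumerate}[(i)]
\item Equation~\eqref{eq:abs} has a mild solution on $\R_{\ge0}$. Every mild solution satisfies
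\begin{equation}\label{eq:apriori}
\norm{\bm w(t)}_\X^2\le C\eu^{Ct}\Bigl(\norm{\bm w_0}_\X^2+\int_0^t\bigl(1+\norm{\bm\delta}_2^2\bigr)\dif\tau\Bigr),
\end{equation}
with $C$ independent of $\bm w_0$ and $\bm\delta$.
\item If $\bm\Sigma,\bm h_1,\bm h_2$ are locally Lipschitz, the solution is unique. For every $t_1>0$, two solutions with data in a bounded subset of $\X\times L^\infty((0,t_1);\R^2)$ satisfy
\begin{equation}\label{eq:lip}
\max_{[0,t_1]}\norm{\bm w-\tilde{\bm w}}_\X\le C\bigl(\norm{\bm w_0-\tilde{\bm w}_0}_\X+\norm{\bm\delta-\tilde{\bm\delta}}_{L^1(0,t_1)}\bigr),
\end{equation}
with $C$ depending on $t_1$ and on that subset.
\item If, in addition to the assumption in (ii), $\bm w_0\in\sD(\sA)$ and $\bm\delta$ is locally Lipschitz, the solution is classical on $\R_{\ge0}$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:abs}.
\end{proof}

\subsection{Application to the single-track models}\label{sect:appl}

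\begin{theorem}[Global solutions for the whole family]\label{thm:vehicle}
Every model of Sect.~\ref{sect:eqs} satisfies \textup{(H)} with $M=0$, and has a global mild solution for all $\bm w_0\in\X$ and $\bm\delta\in L^\infty_{\mathrm{loc}}(\R_{\ge0};\R^2)$. If the functions $a_i,b_i$ are locally Lipschitz, in particular if $\mu_1,\mu_2$ are, then parts (ii) and (iii) of Theorem~\ref{thm:abs} apply as well.
\end{theorem}
\begin{proof}
Linear growth of $\bm h_1,\bm h_2$ follows from $|b(v)|\le2|v|$. Let $\mathbf K$ be the kernel of $\mathbf G_1\sK_2$, and let $\mathbf P=\diag\{P_1,P_2\}$ with $P_i\triangleq p_i+\rho$, where $\rho>0$ satisfies $\psi_i^2(1+\rho)\le1$ for both axles. Since $\sigma_1\psi=0$ on each axle,
\[
\sK_2\bigl(\bm\Sigma(\bm z+\sK_3\bm z)\bigr)=\bm\Sigma\sK_2\bm z .
\]
Thus the map $\bm w\mapsto\bm x-\mathbf G_1\sK_2\bm z$ vanishes on the range of $\sN(\bm v)$, and
\[
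W(\bm w,\sN(\bm v)\bm w)=-\sum_{i=1}^2a_i(v_i)\Bigl(\int_0^1P_iz_i^2\dif\xi-\psi_iq_i\int_0^1P_iz_i\dif\xi\Bigr).
\]
By the Cauchy-Schwarz inequality, $q_i^2\le\int_0^1P_iz_i^2\dif\xi$ and $(\int_0^1P_iz_i\dif\xi)^2\le(1+\rho)\int_0^1P_iz_i^2\dif\xi$. Each bracket is therefore nonnegative.
\end{proof}

Global existence consequently does not distinguish the LuGre model from the Dahl and FrBD ones. It also places no restriction on $\varepsilon\geq 0$, on the shape of the pressure, or on the carcass stiffness. The only hypothesis left is the regularity needed for uniqueness, and it is optimal on the H\"older scale.

\begin{proposition}[Failure of uniqueness]\label{prop:nonunique}
For every $\gamma\in(0,1)$, there are a rigid-carcass Dahl model with bounded $\gamma$-H\"older friction laws, a smooth input, and a state $\bm w_0\in\sD(\sA)$ from which two different global mild solutions start.
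\end{proposition}
\begin{proof}
See Appendix~\ref{app:nonunique}.
\end{proof}

\section{Boundedness and growth of the solutions}\label{sect:growth}
This section improves the estimate \eqref{eq:apriori} for the vehicle models. The results concern every mild solution, so uniqueness is not assumed.

\subsection{Bounded friction coefficients}
The first result extends to the flexible carcass the familiar bound on the LuGre bristle deflection \cite{LuGre}.

\begin{proposition}[Polynomial growth]\label{prop:poly}
Let $\mu_1,\mu_2$ be bounded and $\bm\delta\in L^\infty_{\mathrm{loc}}(\R_{\ge0};\R^2)$. Then, on each axle,
\[
\limsup_{t\to\infty}\norm{z(\cdot,t)}_\infty\le\frac{1+\psi}{1-\psi}\,\frac{2\norm{\mu}_\infty}{\sigma_0}.
\]
If also $\sigma_{2,1}=\sigma_{2,2}=0$, then $r(t)=O(t)$ and $v_y(t)=O(t^2)$ as $t\to\infty$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

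\subsection{Saturating friction}
Friction is called \emph{saturating} if the following hypothesis holds.
\begin{enumerate}
\item[(S)] On each axle, $\sigma_2=0$, $p\in C^2([0,1])$, and $\mu(v)=\mu_\infty+O(v^{-2})$ as $|v|\to\infty$, for some $\mu_\infty>0$.
\end{enumerate}
This includes constant friction coefficients and exponential Stribeck laws without a viscous term, combined with constant, exponential, or parabolic pressure. For each axle, let
\[
\bar F\triangleq2F_z\mu_\infty,\qquad\nu\triangleq\frac{V\mu_\infty}{\sigma_0},\qquad\theta\triangleq\frac{V\sigma_1}{\sigma_0},\qquad
\pi_n\triangleq\int_0^1\xi^np(\xi)\eu^{-\xi/\theta}\dif\xi\quad(\theta>0),
\]
and define $f>0$, $d$, and $J$ by Table~\ref{tab}. The stationary force at a large positive relative velocity $v$ is $f-d/v+O(v^{-2})$. During a fast reversal of $v$ from negative to positive values, the impulse of the axle exceeds that of the Coulomb force $f\sgn v$ by approximately $2J$ (Lemma~\ref{lem:reversal}).

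\begin{table}[ht]\centering
\caption{Sliding constants of an axle.}\label{tab}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}\hline
Type&$f/\bar F$&$d/(\nu\bar F)$&$VJ/\bar F$\\\hline
Dahl, rigid or flexible&$1$&$p(0)$&$0$\\
FrBD, $\chi_2=0$&$1$&$\pi_0/\theta$&$0$\\
FrBD, $\chi_2=1$&$1-\pi_0$&$\pi_1/\theta^2$&$\pi_1$\\
LuGre&$1+(1-\chi_2)\theta p(0)$&$p(0)-(1-\chi_2)\theta p'(0)$&$\theta$\\\hline
\end{tabular}
\end{table}

The behaviour of the vehicle is governed by the three constants
\begin{gather*}
\alpha\triangleq\frac{v_x}{I_z}(l_2f_2-l_1f_1),\qquad\beta\triangleq\frac{v_x}{I_z}(l_1d_1-l_2d_2),\\
\Gamma\triangleq\frac{f_1+f_2}{m}+\frac{l_1^2f_1+l_2^2f_2}{I_z}+\frac{v_x}{I_z}(l_2J_2-l_1J_1).
\end{gather*}
The first two describe the yaw moment in full sliding. The model is called \emph{restoring} if $\alpha>0$, or if $\alpha=0$ and $\beta>0$. The inequality $\alpha>0$ is the counterpart of limit understeer for static tyres \cite{Pacejka}. The constant $\Gamma$ measures the amplitude lost in each half-cycle of a large oscillation.

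\begin{theorem}[Boundedness and growth]\label{thm:class}
Assume \textup{(S)}, fix $\bar\delta\ge0$, and consider measurable inputs with $\norm{\bm\delta}_\infty\le\bar\delta$.
\begin{enumerate}[(i)]
\item If the model is restoring and $\Gamma>0$, there is $B$, depending only on the model and on $\bar\delta$, such that every mild solution satisfies
\[
\limsup_{t\to\infty}\bigl(\norm{\bm x(t)}_2+\norm{\bm z(\cdot,t)}_\infty\bigr)\le B.
\]
\item If the model is restoring and $\Gamma<0$, then, for every $\bm z_0$ and all sufficiently large $\norm{\bm x_0}_2$, every mild solution satisfies $\norm{\bm x(t)}_2\to\infty$, and $v_y$ changes sign at arbitrarily large times.
\item If the model is not restoring, then for every $\bm z_0$ there is a nonempty open set of $\bm x_0$ from which every mild solution satisfies, as $t\to\infty$,
\[
v_y(t)\sim\begin{cases}|\alpha|t^2/2,&\alpha<0,\\ t\sqrt{2|\beta|\log t},&\alpha=0,\ \beta<0,\\ U_\infty t,&\alpha=\beta=0,\end{cases}
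\]
where $U_\infty>0$ depends on the solution.
\end{enumerate}
The sets of initial states in (ii) and (iii) depend on the input only through $\bar\delta$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:class}.
\end{proof}

Part (iii) shows that the quadratic bound in Proposition~\ref{prop:poly} is attained. Under (S), the only case not decided is that of a restoring model with $\Gamma=0$. Since $\Gamma>0$ whenever $l_1J_1\le l_2J_2$, the following equivalence is immediate.

\begin{corollary}[Exact criterion]\label{cor}
Assume \textup{(S)} and $l_1J_1\le l_2J_2$. The inequality holds for all Dahl models, rigid or flexible, and for all FrBD models with $\chi_2=0$. Then all solutions with $\bm\delta=\bm0$ are bounded in $\X$ if and only if the model is restoring. In that case, the conclusion of Theorem~\ref{thm:class}(i) holds for every $\bar\delta$.
\end{corollary}

\subsection{Examples}
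Consider first Dahl tyres with the static load distribution $l_1F_{z1}=l_2F_{z2}$ and the same $\mu_\infty$ on both axles. Then $\alpha=0$, and Corollary~\ref{cor} shows that all solutions with bounded steering are bounded exactly when
\[
\frac{p_1(0)}{L_1\sigma_{0,1}}>\frac{p_2(0)}{L_2\sigma_{0,2}}.
\]
This condition involves neither the speed nor the carcass stiffness. For constant pressure, it is the understeer condition $l_1C_1<l_2C_2$, where $C_i=L_iF_{zi}\sigma_{0,i}$. For parabolic pressure it always fails, and linearly growing solutions exist.

Consider next the LuGre vehicle of \cite[Table~2]{RAAF} with constant pressure. In SI units, $l_2f_2-l_1f_1\approx1.6-22.4\,v_x$. Its solutions are global by Theorem~\ref{thm:vehicle}, but some grow quadratically whenever $v_x>0.072\ \mathrm{m\,s^{-1}}$. The FrBD model with the same data has $l_2f_2-l_1f_1=1.6$, and all its solutions with bounded steering are ultimately bounded.

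Finally, case (ii) does occur. For LuGre tyres with $\chi_2=1$, the constants $f=\bar F$ and $J=\bar F\sigma_1/\sigma_0$ are independent of $v_x$. If $l_2f_2>l_1f_1$ and $l_1J_1>l_2J_2$, the model is restoring at all speeds, and $\Gamma<0$ above a critical one. For the data just used, this speed is about $1.4\cdot10^4\ \mathrm{m\,s^{-1}}$, far outside the driving range.

\begin{remark}
The models are derived for small angles and moderate accelerations. Unbounded solutions leave this regime, so the growth rates are properties of the equations and not predictions for a real vehicle.
\end{remark}

\section{Conclusions}\label{sect:concl}
All the semilinear single-track models of \cite{RAAF} have global solutions for locally bounded steering, and these are unique for locally Lipschitz friction laws. Under (S) and bounded steering, boundedness is decided by $\alpha$, $\beta$, and $\Gamma$, except for restoring models with $\Gamma=0$. That case would require a higher-order expansion of the impulse at a reversal. The long-time behaviour with viscous terms, or with friction coefficients that converge more slowly than in (S), has not been classified here.

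\appendix
\section{Technical results and proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:abs}}\label{app:abs}

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $W$ be as in \eqref{eq:W}. For $\bm w_0\in\X$ and $\bm g\in L^2((0,t_1);\X)$, the function \eqref{eq:duhamel} has a trace $\bm z(1,\cdot)\in L^2((0,t_1);\R^2)$ that depends continuously on $(\bm w_0,\bm g)$. With $c,C$ depending only on $W$ and $\sA$,
\begin{equation}\label{eq:energy}
W(\bm w(t),\bm w(t))+c\int_0^t\norm{\bm z(1,\tau)}_2^2\dif\tau\le W(\bm w_0,\bm w_0)+\int_0^t\bigl[CW(\bm w,\bm w)+2W(\bm w,\bm g)\bigr]\dif\tau.
\end{equation}
\end{lemma}
\begin{proof}
For $\bm w\in\sD(\sA)$, integration by parts gives
\begin{align*}
-2\int_0^1\bm z\tr\mathbf P\bm\Lambda\partial_\xi\bm z\dif\xi&=-\bm z\tr(1)\mathbf P(1)\bm\Lambda\bm z(1)+\int_0^1\bm z\tr\mathbf P'\bm\Lambda\bm z\dif\xi,\\
\int_0^1\mathbf K\bm\Lambda\partial_\xi\bm z\dif\xi&=\mathbf K(1)\bm\Lambda\bm z(1)-\int_0^1\mathbf K'\bm\Lambda\bm z\dif\xi.
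\end{align*}
Apart from the negative definite boundary term in the first line, all the terms of $2W(\bm w,\sA\bm w)$ are thus bounded by $C\norm{\bm w}_\X(\norm{\bm w}_\X+\norm{\bm z(1)}_2)$. Young's inequality yields
\[
2W(\bm w,\sA\bm w)\le CW(\bm w,\bm w)-c\norm{\bm z(1)}_2^2.
\]
If $\bm w_0\in\sD(\sA)$ and $\bm g\in C^1([0,t_1];\X)$, then \eqref{eq:duhamel} solves $\dot{\bm w}=\sA\bm w+\bm g$ classically \cite[Corollary~4.2.5]{Pazy}, and \eqref{eq:energy} follows. General data are limits of such data. The solutions converge in $C^0([0,t_1];\X)$, and \eqref{eq:energy} applied to their differences shows that the traces converge in $L^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:abs}]
For a mild solution, $\bm g=\sN(\bm v)\bm w+\bm h(\bm v)$ is measurable and locally bounded. Hypothesis (H) and linear growth give $W(\bm w,\bm g)\le C(W(\bm w,\bm w)+1+\norm{\bm\delta}_2^2)$. Hence \eqref{eq:apriori} follows from \eqref{eq:energy} and Gr\"onwall's inequality.

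Suppose first that the coefficients are locally Lipschitz. Then $\bm g$ is a Lipschitz function of $(\bm w,\bm\delta)$ on bounded sets. The contraction principle gives a unique local solution, whose lifespan is bounded below in terms of bounds on the initial state and the input. By \eqref{eq:apriori}, it extends to $\R_{\ge0}$. Gr\"onwall's inequality in \eqref{eq:duhamel} gives \eqref{eq:lip}. This proves (ii).

For continuous coefficients, mollify $\bm\Sigma,\bm h_1,\bm h_2$ with nonnegative kernels of unit mass supported in the ball of radius $1/n$. The operator $\sN$ depends linearly on $\bm\Sigma$, so (H) persists with the same $W$ and $M$. Linear growth holds uniformly in $n$. The corresponding solutions $\bm w_n$ and sources $\bm g_n$ are therefore uniformly bounded on bounded intervals.

Let $\mathscr P\bm w\triangleq\bm x$. The map $t\mapsto\mathscr PS(t)$ is continuous in operator norm, because $S(t)^*$ is strongly continuous and $\mathscr P^*$ has finite rank. By \eqref{eq:duhamel}, the functions $\bm x_n$ are equicontinuous, and a subsequence converges locally uniformly to some $\bm x$. With $\bm v=\mathbf A_2\bm x+\mathbf G_2\bm\delta$, it follows that $\sN_n(\bm v_n)\to\sN(\bm v)$ and $\bm h_n(\bm v_n)\to\bm h(\bm v)$ in $L^\infty_{\mathrm{loc}}$. Gr\"onwall's inequality now shows that the subsequence $\bm w_n$ is Cauchy in $C^0([0,t_1];\X)$ for every $t_1$. Its limit is a global mild solution, which proves (i).

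Under the assumptions of (iii), $\norm{\bm w(\tau)-\bm w_0}_\X=O(\tau)$ as $\tau\to0$. Applying \eqref{eq:lip} to $\bm w(\cdot+\tau)$ and $\bm w$ shows that $\bm w$, and hence $\bm g$, is locally Lipschitz in time. Since $\X$ is a Hilbert space, $\bm g\in W^{1,\infty}_{\mathrm{loc}}$. The integral in \eqref{eq:duhamel} then has the continuous derivative $S(t)\bm g(0)+\int_0^tS(t-\tau)\dot{\bm g}(\tau)\dif\tau$. For continuous $\bm g$ and $\bm w_0\in\sD(\sA)$, continuous differentiability of this integral implies that the solution is classical \cite[Theorem~4.2.4]{Pazy}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:nonunique}}\label{app:nonunique}
\begin{proof}
Take identical axles with $l_1=l_2$, $\chi_3=1$, and $\sigma_1=\sigma_2=\psi=\varepsilon=0$. Fix $v_*,a_*>0$ and an integer $n$ with $n/(n+2)\ge\gamma$. Set
\[
z_*(\xi)\triangleq\frac{2v_*}{a_*}\bigl(1-\eu^{-a_*\xi/V}\bigr),\qquad k\triangleq\frac{2F_z\sigma_0}{m},\qquad\delta_1(t)=\delta_2(t)\triangleq-\frac{k\Pi z_*}{v_x}t.
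\]
For $r=0$ and $z_1=z_2=z$, the model reduces to
\begin{equation}\label{eq:sym}
\dot v=-k\Pi(z-z_*),\qquad\partial_tz+V\partial_\xi z=-a(v)z+2v.
\end{equation}
Replace $a(v)$ by $a_*+t^n$, and solve the resulting linear problem from $(v_*,z_*)$. The deviations $\tilde v=v-v_*$ and $\tilde z=z-z_*$ start from zero and satisfy
\[
\dot{\tilde v}=-k\Pi\tilde z,\qquad\partial_t\tilde z+V\partial_\xi\tilde z=-(a_*+t^n)\tilde z+2\tilde v-t^nz_*.
\]
They are $O(t^{n+1})$ by Gr\"onwall's inequality. Duhamel's formula and the strong continuity of the shift semigroup then give $\tilde z=-t^{n+1}z_*/(n+1)+o(t^{n+1})$ in $L^2$. Since $\Pi z_*>0$, it follows that $\dot v\ge ct^{n+1}$ on some interval $[0,t_1]$.

One may therefore define $a$ on $[v_*,v(t_1)]$ by $a(v(t))\triangleq a_*+t^n$. This function is $\gamma$-H\"older, because
\[
|t^n-\tau^n|\le|t^{n+2}-\tau^{n+2}|^{n/(n+2)}\le C|v(t)-v(\tau)|^{n/(n+2)}.
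\]
Put $\mu(v)\triangleq\sigma_0v/a(v)$ on this interval, and extend it continuously by constants. Both $(v,z)$ and the constant pair $(v_*,z_*)$ solve \eqref{eq:sym} on $[0,t_1]$. By Theorem~\ref{thm:vehicle}, both extend to global solutions.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:poly}}\label{app:poly}
Fix a mild solution and an axle, and regard $a,b,s$ as functions of time. Extend $z_0$ by zero to negative arguments, and let
\[
\kappa\triangleq\frac{\psi}{\phi},\qquad T\triangleq\max_i\frac1{V_i},\qquad t_\xi\triangleq\max\{t-\xi/V,0\},\qquad E(t,\tau)\triangleq\exp\Bigl(-\int_\tau^ta\Bigr).
\]

\begin{lemma}[Representation formulae]\label{lem:rep}
The functions $\bm x$ and $q$ are locally absolutely continuous, Eq.~\eqref{eq:ode} holds almost everywhere, and
\begin{align}
\dot q&=\phi(b-aq-V\sB z),\label{eq:q}\\
z(\xi,t)+\kappa q(t)&=E(t,0)z_0(\xi-Vt)+\kappa E(t,t_\xi)q(t_\xi)+\int_{t_\xi}^tE(t,\tau)\,a\,(s+\kappa q)\dif\tau,\label{eq:rep1}\\
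z(\xi,t)-q(t)&=E(t,0)z_0(\xi-Vt)-E(t,t_\xi)q(t_\xi)+V\int_{t_\xi}^tE(t,\tau)\,\sB z\dif\tau.\label{eq:rep2}
\end{align}
For $t>T$, these formulae define a continuous representative of $z$. At $\xi=1$, they give the trace for almost every $t>0$.
\end{lemma}
\begin{proof}
The classical approximations in Lemma~\ref{lem:energy} satisfy $\partial_tz_n+V\partial_\xi z_n=\psi V\sB z_n+g_n$, where $g_n\to-a(z-\psi q)+\phi b$ in $L^2$. Applying $\Pi$ gives $\dot q_n=-\phi V\sB z_n+\Pi g_n$. The traces converge in $L^2$, so \eqref{eq:q} follows in the limit, and so does \eqref{eq:ode}. In the same limit, $z$ is the mild solution of $\partial_tz+V\partial_\xi z=-az+\eta(t)$ with $z(0,t)=0$, where
\[
\eta\triangleq\psi(aq+V\sB z)+\phi b=as-\kappa\dot q=\dot q+aq+V\sB z.
\]
Integration along characteristics gives $z$ and its trace as $E(t,0)z_0(\xi-Vt)+\int_{t_\xi}^tE(t,\tau)\eta\dif\tau$. Insert the last two expressions for $\eta$, and use $\int_{t_\xi}^tE(t,\tau)(\dot q+aq)\dif\tau=q(t)-E(t,t_\xi)q(t_\xi)$.
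\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Let $\bar s\triangleq2\norm\mu_\infty/\sigma_0$, and let $Q(t)$ be the maximum of $|q|$ over $[\max\{t-T,0\},t]$. Since $E(t,t_\xi)+\int_{t_\xi}^tE(t,\tau)a\dif\tau=1$, Eq.~\eqref{eq:rep1} gives
\begin{equation}\label{eq:max}
|z(\xi,t)+\kappa q(t)|\le|z_0(\xi-Vt)|+\bar s+\kappa Q(t).
\end{equation}
Applying $\Pi$ and using $1+\kappa=1/\phi$ yields
\[
|q(t)|\le\phi\bigl(\bar s+\Pi|z_0(\cdot-Vt)|\bigr)+\psi Q(t).
\]
Taking maxima over bounded intervals gives $|q|\le\bar s+\norm p_{L^2}\norm{z_0}_{L^2}$. The term with $z_0$ vanishes for $t\ge T$, so induction gives
\[
|q(t)|\le\bar s+\psi^n\norm p_{L^2}\norm{z_0}_{L^2},\qquad t\ge nT,\quad n\geq 1.
\]
By \eqref{eq:max}, $\limsup_{t\to\infty}\norm{z(\cdot,t)}_\infty\le(1+2\kappa)\bar s$, which is the first claim. More precisely, there are $C_0$, depending only on the model, and $t_\star>T$, depending also on $\norm{\bm z_0}_{L^2}$, such that
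\begin{equation}\label{eq:zbound}
|z_i(\xi,t)|\le C_0,\qquad\xi\in[0,1],\quad t\ge t_\star,\quad i\in\{1,2\}.
\end{equation}

Now let $\sigma_2=0$. From \eqref{eq:force}, \eqref{eq:q}, and $\sigma_1\psi=0$,
\begin{equation}\label{eq:split}
F=\hat F+\frac{\mathrm dj}{\mathrm dt},\qquad\hat F\triangleq F_z\bigl[\sigma_0q+(1-\chi_2)\sigma_1V\sB z\bigr],\qquad j\triangleq F_z\sigma_1q.
\end{equation}
Thus $\hat{\bm x}\triangleq\bm x-\mathbf G_1\bm j$ satisfies
\begin{equation}\label{eq:xhat}
\dot{\hat{\bm x}}=\mathbf A_1\hat{\bm x}+\mathbf A_1\mathbf G_1\bm j+\mathbf G_1\hat{\bm F}.
\end{equation}
Here $\bm j$ and $\hat{\bm F}$ are bounded on $[t_\star,\infty)$, and $\eu^{\mathbf A_1t}(v_y,r)=(v_y-v_xrt,r)$. The second claim follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}\label{app:class}
Assume (S), and set $t_0\triangleq t_\star+2T$. Unless stated otherwise, constants and error terms depend only on the model and on $\bar\delta$. Changing the signs of $\bm x,\bm z,\bm\delta$ produces a solution of the model with friction laws $\mu_i(-\,\cdot\,)$, which has the same sliding constants. This is the symmetry used below.

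Equations~\eqref{eq:zbound} and \eqref{eq:xhat} give, for $t,t'\ge t_\star$ with $|t'-t|\le\Theta$,
\begin{equation}\label{eq:drift}
r(t')=r(t)+O(1),\qquad v_y(t')=v_y(t)-v_xr(t)(t'-t)+O(1),
\end{equation}
with constants depending also on $\Theta$. By \eqref{eq:max}, both $\norm{\bm j}_\infty$ and $\int_0^{t_0}\norm{\hat{\bm F}}_2\dif t$ are bounded in terms of $\norm{\bm z_0}_{L^2}$. Hence
\begin{equation}\label{eq:init}
\norm{\bm x(t_0)-\eu^{\mathbf A_1t_0}\bm x_0}_2\le C(\norm{\bm z_0}_{L^2}).
\end{equation}
Finally, let $s_\infty\triangleq2\mu_\infty/\sigma_0$. As $|v|\to\infty$,
\begin{equation}\label{eq:asym}
s(v)=s_\infty\sgn v+O(v^{-2}),\qquad
\frac{a(v)}{V}=\begin{cases}|v|/\nu+O(|v|^{-1}),&\text{Dahl and LuGre},\\1/\theta-\nu/(\theta^2|v|)+O(v^{-2}),&\text{FrBD}.\end{cases}
\end{equation}

\subsubsection{Axle forces at large relative velocity}
Let $\ell(t)\triangleq\int_{t-1/V}^tE(t,\tau)\dif\tau$. For $t\ge t_\star+T$, Eqs.~\eqref{eq:rep2} and \eqref{eq:zbound} give $|z-q|\le C(E(t,t_\xi)+\ell(t))$. The function $\xi\mapsto E(t,t_\xi)$ is nonincreasing and has integral $V\ell(t)$, so its value at $\xi=1$ is at most $V\ell(t)$. Since $\sB1=p(0)$, it follows that
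\begin{equation}\label{eq:lumped}
|\sB z-p(0)q|\le C\ell(t).
\end{equation}
Together with \eqref{eq:q}, this is a quantitative form of the reduction to an average lumped model \cite{Tsiotras}.

\begin{lemma}[Sustained sliding]\label{lem:sliding}
There are constants $u_0$ and $j_\infty$ with the following property. If $t\ge t_0$, $u\ge u_0$, $1\le M\le u/2$, and $|v-u|\le M$ almost everywhere on $[t-2T,t]$, then
\[
\hat F(t)=f-\frac du+O\Bigl(\frac M{u^2}\Bigr),\qquad j(t)=j_\infty+O\Bigl(\frac1u\Bigr).
\]
\end{lemma}
\begin{proof}
\emph{Rigid carcass.} Equations~\eqref{eq:rep1} and \eqref{eq:asym} give $z(\xi,t)=s_\infty(1-E(t,t_\xi))+O(u^{-2})$. Put $k\triangleq a(u)/V$. By \eqref{eq:asym} and the mean value theorem,
\[
|E(t,t_\xi)-\eu^{-k\xi}|\le\begin{cases}CM\xi\eu^{-cu\xi},&\text{Dahl and LuGre},\\CM/u^2,&\text{FrBD}.\end{cases}
\]
In both cases, the integral of this difference and its value at $\xi=1$ are $O(M/u^2)$. With $\hat p(k)\triangleq\int_0^1p\,\eu^{-k\xi}\dif\xi$, it follows that
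\begin{align*}
q(t)&=s_\infty\bigl(1-\hat p(k)\bigr)+O(M/u^2),\\
\hat F(t)&=\bar F\bigl[1-\hat p(k)+(1-\chi_2)\theta k\hat p(k)\bigr]+O(M/u^2).
\end{align*}
For Dahl and LuGre axles, $1/k=\nu/u+O(u^{-3})$, and two integrations by parts give $\hat p(k)=p(0)/k+p'(0)/k^2+O(k^{-3})$. For FrBD axles, $\theta k=1-\nu/(\theta u)+O(u^{-2})$ and $\hat p(k)=\pi_0+\pi_1\nu/(\theta^2u)+O(u^{-2})$. Substitution gives both assertions, with $f$ and $d$ as in Table~\ref{tab}.

\emph{Flexible carcass.} Here $j=0$ and $\hat F=F_z\sigma_0q$. On $[t-2T,t]$ one has $a\ge cu$ and $a=Vu/\nu+O(M)$. In particular, $\ell=O(1/u)$ on $[t-T,t]$. The constant $q_u\triangleq s_\infty(1-\nu p(0)/u)$ satisfies $a(s-q_u)-Vp(0)q_u=O(M/u)$ there. Equations~\eqref{eq:q} and \eqref{eq:lumped} thus give
\[
\dot q=-\phi\bigl(a+Vp(0)\bigr)(q-q_u)+O(M/u)\qquad\text{on }[t-T,t].
\]
Since $q$ is bounded, integration yields $q(t)-q_u=O(\eu^{-cu})+O(M/u^2)$.
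\end{proof}

\begin{lemma}[Fast reversal]\label{lem:reversal}
Fix $\Theta_->0$, $\Theta_+>T$, and $M>0$. Suppose that $t_c-\Theta_-\ge t_0$ and $|v(t)-\lambda(t-t_c)|\le M$ almost everywhere on $[t_c-\Theta_--T,t_c+\Theta_+]$. Then, as $\lambda\to+\infty$,
\[
\int_{t_c-\Theta_-}^{t_c+\Theta_+}F\dif t=f(\Theta_+-\Theta_-)+2J+o(1),
\]
uniformly with respect to the solution and to $t_c$.
\end{lemma}
\begin{proof}
It suffices to consider an arbitrary sequence of solutions with $\lambda\to\infty$. Translate time so that $t_c=0$, and fix $t\in[-\Theta_-,\Theta_+]\setminus\{0\}$.

\emph{Dahl and LuGre axles.} On a short fixed interval ending at $t$, one has $a\to\infty$ and $s\to s_\infty\sgn t$ uniformly. Hence $\ell(t)\to0$. Since $\dot q=\phi a(s-q)+O(1)$ and $q$ is bounded, also $q(t)\to s_\infty\sgn t$. By \eqref{eq:lumped}, $\hat F(t)\to f\sgn t$ boundedly. Moreover, $j(\Theta_+)-j(-\Theta_-)\to2F_z\sigma_1s_\infty=2J$. The claim follows from \eqref{eq:split} and dominated convergence.

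\emph{FrBD axles.} Now $a(\tau)\to V/\theta=\sigma_0/\sigma_1$ and $s(\tau)\to s_\infty\sgn\tau$, boundedly and almost everywhere. By \eqref{eq:rep1}, for every $\xi\in[0,1]$,
\[
z(\xi,t)\to\frac{s_\infty}{\theta}\int_0^\xi\eu^{-\xi'/\theta}\sgn(t-\xi'/V)\dif\xi'.
\]
Equation~\eqref{eq:force} then gives, boundedly and almost everywhere,
\[
F(t)\to\bar F\Bigl[\sgn t-\chi_2\int_0^1p(\xi)\eu^{-\xi/\theta}\sgn(t-\xi/V)\dif\xi\Bigr].
\]
The integral of this limit over $[-\Theta_-,\Theta_+]$ is $\bar F(1-\chi_2\pi_0)(\Theta_+-\Theta_-)+2\chi_2\bar F\pi_1/V$, as required.
\end{proof}

\subsubsection{Large-amplitude motion of the vehicle}
\begin{proof}[Proof of Theorem~\ref{thm:class}]
\emph{Step 1: the sliding sectors.} Let $\Gamma_0\triangleq(f_1+f_2)/m$ and
\[
Y\triangleq v_y+\frac{j_1+j_2}{m},\qquad
U\triangleq-v_xr-\Gamma_0+\frac{v_x}{I_z}\bigl[l_2(j_2-j_{\infty,2})-l_1(j_1-j_{\infty,1})\bigr].
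\]
For $t\ge t_0$, one has $Y=v_y+O(1)$ and $U=-v_xr+O(1)$. By \eqref{eq:ode} and \eqref{eq:split},
\[
\dot Y=-v_xr-\frac{\hat F_1+\hat F_2}{m},\qquad\dot U=-\frac{v_x}{I_z}(l_2\hat F_2-l_1\hat F_1).
\]
Define the sectors $\mathcal S_\pm\triangleq\{\bm x\mid\pm v_y\ge K(1+|r|)\}$, where $K>1+l_1+l_2+v_xT$. By \eqref{eq:slip} and \eqref{eq:drift}, $|v_i-Y(t)|\le C(1+|r(t)|)$ on $[t-2T,t]$, with $C\geq 1$ independent of $K$. If $K$ is large and $\bm x(t)\in\mathcal S_+$, Lemma~\ref{lem:sliding} therefore applies to both axles, with $u=Y(t)$ and $M=C(1+|r(t)|)$. In $\mathcal S_+$, this gives
\begin{gather}
\dot Y=U+O\Bigl(\frac1Y\Bigr),\qquad\dot U=-\alpha-\frac\beta Y+O\Bigl(\frac{1+|U|}{Y^2}\Bigr),\label{eq:sector}\\
U=-(v_xr+\Gamma_0)+O\Bigl(\frac1Y\Bigr),\qquad1+|U|\le\frac{CY}{K},\label{eq:sector2}
\end{gather}
with constants independent of $K$. If the model is restoring, increasing $K$ ensures that
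\begin{equation}\label{eq:mono}
-\dot U\ge c(\alpha+1/Y)>0\qquad\text{in }\mathcal S_+.
\end{equation}
The value of $K$ is now fixed, and later constants may depend on it.

\emph{Step 2: proof of (iii).} Fix $\bm z_0$. By \eqref{eq:init}, choosing $r(0)$ in a bounded open interval of sufficiently negative numbers ensures $2\le U(t_0)\le U_1$, for some $U_1$ independent of $v_y(0)$. Choosing $v_y(0)$ large then makes $Y_0\triangleq Y(t_0)$ as large as needed.

Let $\mathcal I$ be the maximal interval starting at $t_0$ on which $\bm x\in\mathcal S_+$, $U\ge1$, and $Y\ge Y_0/2$. On $\mathcal I$, Eq.~\eqref{eq:sector} gives $\dot Y\ge U/2$, so $Y\ge Y_0$. Since the model is not restoring, $-\alpha-\beta/Y\ge0$ for large $Y_0$. The remainder in the equation for $U$ is $O(\dot Y/Y^2)$, and its absolute integral is $O(1/Y_0)$. Thus $U\ge3/2$ on $\mathcal I$. Furthermore, $\dot U\le C$ implies $2U\dot U\le C\dot Y$, and so $U^2\le U_1^2+CY$. For large $Y_0$, this gives
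\[
K(1+|r|)\le C\bigl(U_1+\sqrt Y\bigr)<v_y.
\]
None of the three constraints can become active. Therefore $\mathcal I=[t_0,\infty)$, $Y\to\infty$, and $U/Y\to0$.

If $\alpha<0$, then $\dot U\to|\alpha|$, whence $Y\sim|\alpha|t^2/2$. If $\alpha=\beta=0$, then $\dot U$ is integrable, so $U\to U_\infty\ge3/2$ and $Y\sim U_\infty t$. If $\alpha=0>\beta$, then $2U\dot U=(2|\beta|+o(1))\dot Y/Y$, whence $\dot Y\sim U\sim\sqrt{2|\beta|\log Y}$. The derivative of $Y/\sqrt{\log Y}$ thus tends to $\sqrt{2|\beta|}$, and $Y\sim t\sqrt{2|\beta|\log t}$. This proves (iii).

\emph{Step 3: an almost conserved amplitude.} From now on, the model is restoring. Let $\sat y\triangleq\max\{-1,\min\{1,y\}\}$, and define $\varrho>0$ by
\[
\varrho^2\triangleq(v_xr+\Gamma_0\sat v_y)^2+\Psi(v_y),\qquad\Psi(y)\triangleq2\alpha|y|+2\beta\log(1+|y|)+C_1,
\]
where $C_1$ is chosen so that $\Psi\ge4$. The function $\varrho$ is continuous and even in $\bm x$, and it tends to infinity with $\norm{\bm x}_2$.

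Suppose that $\bm x\in\mathcal S_+$ on an interval $[t,t']\subset[t_0,\infty)$, and put $H\triangleq U^2+2\alpha Y+2\beta\log Y$. Equations~\eqref{eq:sector}--\eqref{eq:mono} give
\[
|\dot H|\le C\Bigl(\frac{U^2}{Y^2}+\frac{\alpha+1/Y}{Y}\Bigr),\qquad
\frac{\mathrm d}{\mathrm dt}\frac UY\le-\frac{U^2}{Y^2}+\frac C{Y^2},\qquad
\frac{\alpha+1/Y}{Y}\le\frac{C|\dot U|}{1+|U|}.
\]
Combining them yields
\[
|\dot H|\le-C\frac{\mathrm d}{\mathrm dt}\frac UY+\frac{C'|\dot U|}{1+|U|}.
\]
The ratio $U/Y$ is bounded and $U$ is monotone, so integration gives
\[
|H(t')-H(t)|\le C\bigl[1+\log(1+|U(t)|)+\log(1+|U(t')|)\bigr].
\]
By \eqref{eq:sector2}, $H=\varrho^2+O(1)$ and $1+|U|\le C\varrho$. Dividing by $\varrho(t)+\varrho(t')$ shows that
\begin{equation}\label{eq:adiabatic}
|\varrho(t')-\varrho(t)|\le C\,\frac{\log(\varrho(t)+\varrho(t'))}{\varrho(t)+\varrho(t')}\le C\varrho(t)^{-1/2},
\end{equation}
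however long the interval is. The solution cannot remain in $\mathcal S_+$ forever. Otherwise $Y$ and $U$ would be bounded by \eqref{eq:adiabatic}, whereas \eqref{eq:mono} would give $\dot U\le-c$. By symmetry, both conclusions also hold in $\mathcal S_-$.

\emph{Step 4: passage between the sectors.} A time $t\ge t_0$ is called an \emph{exit time} if $|v_y|=K(1+|r|)$ and $v_yr>0$ at that time.

Let $t_a\ge t_0$ be any time at which $|v_y|\le K(1+|r|)$ and $\varrho$ is large. Then $R\triangleq|r(t_a)|$ is large, and by symmetry one may assume $r(t_a)=-R$. Put $t_b\triangleq t_a+3K/v_x$. By \eqref{eq:drift}, $r=-R+O(1)$ and $v_y=O(R)$ on $[t_a,t_b]$, so $\varrho=v_xR+O(1)$ there. Moreover, $v_y(t_b)\ge2KR-C$, so $\bm x(t_b)$ is interior to $\mathcal S_+$.

By Step 3, there is a first time $t_e>t_b$ at which $\bm x$ reaches the boundary of $\mathcal S_+$, and $\varrho=v_xR+O(1)$ on $[t_b,t_e]$. On that boundary, $\varrho=v_x|r|+O(1)$. Hence $|r(t_e)|=R+O(1)$ and $v_y(t_e)=KR+O(1)$. If $r(t_e)$ were negative, \eqref{eq:mono} would give $U\ge U(t_e)=v_xR+O(1)$ on $[t_b,t_e]$. Then $Y$ would increase on this interval, and $v_y(t_e)\ge2KR-C$, a contradiction. Thus $t_e$ is an exit time.

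\emph{Step 5: change of amplitude over a half-cycle.} Suppose that $t_a$ in Step 4 is itself an exit time, so that $v_y(t_a)=-K(1+R)$. On $[t_a-T,t_b]$, Eqs.~\eqref{eq:slip} and \eqref{eq:drift} give
\[
v_1(t)=v_xR\Bigl(t-t_a-\frac{K+l_1}{v_x}\Bigr)+O(1),\qquad v_2(t)=v_xR\Bigl(t-t_a-\frac{K-l_2}{v_x}\Bigr)+O(1).
\]
Lemma~\ref{lem:reversal} applies by the choice of $K$. As $R\to\infty$,
\[
\int_{t_a}^{t_b}F_1\dif t=f_1\frac{K-2l_1}{v_x}+2J_1+o(1),\qquad\int_{t_a}^{t_b}F_2\dif t=f_2\frac{K+2l_2}{v_x}+2J_2+o(1).
\]
Integrating the yaw equation in \eqref{eq:ode} yields
\[
v_x\bigl(r(t_b)-r(t_a)\bigr)+2\Gamma_0=\frac{K\alpha}{v_x}+2\Gamma+o(1).
\]
The left-hand side is the increment of $v_xr+\Gamma_0\sat v_y$, whose value at $t_a$ is $-v_xR-\Gamma_0$. Since $|v_y|$ passes from $KR+O(1)$ to $2KR+O(1)$, the increment of $\Psi(v_y)$ is $2\alpha KR+O(1)$. Therefore
\[
\varrho(t_b)^2-\varrho(t_a)^2=-2v_xR\Bigl(\frac{K\alpha}{v_x}+2\Gamma\Bigr)+2\alpha KR+o(R)=-4v_xR\,\Gamma+o(R).
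\]
Dividing by $\varrho(t_a)+\varrho(t_b)=2v_xR+O(1)$, and using \eqref{eq:adiabatic} on $[t_b,t_e]$, gives
\begin{equation}\label{eq:return}
\varrho(t_e)=\varrho(t_a)-2\Gamma+o(1),
\end{equation}
uniformly with respect to the solution and the input.

\emph{Step 6: proof of (i) and (ii).} Let $\Gamma\ne0$. Steps 3--5 provide constants $B_0$ and $C_2$ with two properties.
\begin{enumerate}[(a)]
\item If $t\ge t_0$ and $\varrho(t)\ge B_0$, there is an exit time $t'\ge t+3K/v_x$ such that $|\varrho-\varrho(t)|\le C_2$ on $[t,t']$.
\item If $t$ is also an exit time, then $t'$ can be chosen so that, in addition, $v_y(t)v_y(t')<0$ and $|\varrho(t')-\varrho(t)+2\Gamma|\le|\Gamma|$.
\end{enumerate}
For (a), a solution that starts inside a sector is first followed to its boundary by Step 3, and Step 4 is applied there. Property (b) is \eqref{eq:return}.

Let $\Gamma>0$. Starting from any $t\ge t_0$ with $\varrho(t)\ge B_0$, apply (a) once, and then apply (b) for as long as $\varrho\ge B_0$ at the current exit time. Each application of (b) lowers $\varrho$ by at least $\Gamma$. A time with $\varrho<B_0$ is thus reached after finitely many steps, and $\varrho\le\varrho(t)+2C_2$ until then. In particular, every solution enters $\{\varrho<B_0\}$ at some time not earlier than $t_0$. Any later excursion out of this set starts with $\varrho=B_0$, so it satisfies $\varrho\le B_0+2C_2$. Together with \eqref{eq:zbound}, this proves (i).

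Let $\Gamma<0$. By \eqref{eq:init}, $\varrho(t_0)\ge B_0+C_2$ for all sufficiently large $\norm{\bm x_0}_2$. Properties (a) and (b) then give a sequence of exit times tending to infinity, along which $v_y$ alternates in sign and $\varrho$ increases by at least $|\Gamma|$ at each step. Between consecutive times, $\varrho$ stays within $C_2$ of its value at the earlier one. Hence $\varrho(t)\to\infty$, which proves (ii).
\end{proof}

\end{document}
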